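# Sharp Noise Thresholds for the Ollivier-Ricci Curvature of Shortcut Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much noise a nearest neighbor graph can carry before its shortcut edges lose their very negative Ollivier-Ricci curvature (ORC). Saidi, Hickok and Blumberg showed that shortcut edges have ORC at most $-1$ when the sample size is fixed and the support of the noise shrinks onto the data manifold. In their model we keep the support fixed. We prove that, as the variance decreases, the ORC of every shortcut tends to the least possible value $-2$, simultaneously for all sample sizes. The exponential rate and the permitted width of the support are both sharp. For untruncated Gaussian noise in any ambient dimension we compute three sharp thresholds: for the appearance of shortcuts, for the limit $-2$, and for the bound $-1$. Finally, we prove that curvature-based pruning deletes exactly the shortcut edges.

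## 1 Introduction

Geometric data analysis usually sees a data manifold through a nearest neighbor graph. Noise can push samples from different parts of the manifold close enough to be joined, and one such *shortcut edge* is enough to corrupt graph distances. Saidi et al. (2025a) proposed to find these edges by their Ollivier-Ricci curvature. Their algorithm, ORC-ManL, rests on their Theorem 3.1: at a fixed sample size, as the noise scale $\sigma$ and the noise radius $\tau$ tend to zero, all shortcuts have ORC at most $-1$ with probability tending to one.

That limit leaves the main case open. The connectivity radius $\epsilon$ is assumed to be smaller than the branch separation $s$ of the manifold, whereas a shortcut requires $\epsilon+2\tau\ge s$. For fixed $\epsilon$, therefore, shortcuts disappear before $\tau$ reaches zero. Their experiments also suggest that the correct limiting value is $-2$.

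In this paper we work at noise levels where shortcuts are present. We find that the curvature of a shortcut depends on how widely the other shortcuts are spread. It is close to $-2$ as long as a typical vertex lies on no shortcut. It stays below $-1+o(1)$ as long as shortcuts between typical vertices are rare and no vertex has too many shortcuts.

### 1.1 Contributions

Theorem 3.1 replaces $-1$ by $-2$ in the model of Saidi et al. (2025a). It holds at fixed $\tau$ and for all sample sizes at once, and it identifies the exact error exponent. Theorem 3.2 removes the truncation of the noise and lets the ambient dimension grow at any rate. It covers noise vectors much longer than the diameter of the manifold. Theorem 3.3 shows that beyond our thresholds even the bound $-1$ can fail. Theorem 3.4 gives exact recovery of the set of shortcuts, including for ORC-ManL with its default parameters.

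### 1.2 Related Work

**Graph Pruning.** The closest work is Saidi et al. (2025a), whose definitions we use. Its sequel (Saidi et al., 2025b) proves negative curvature for edges between different components, at the level $-1/2$, when random edges are added to a noiseless graph. Parthasarathy et al. (2017) and Kahle et al. (2018) remove randomly inserted edges using Jaccard indices and cliques. Here shortcuts come from displaced points and are strongly dependent. Iwasaki et al. (2026) give a faster variant of ORC-ManL and evaluate its pruning experimentally.

**Ollivier-Ricci Curvature.** The notion is due to Ollivier (2009). Its convergence to Ricci curvature for samples lying on a manifold is studied by van der Hoorn et al. (2020) and García Trillos and Weber (2023). For Erdős–Rényi graphs, Lin et al. (2011) and Bhattacharya and Mukherjee (2015) found regimes with limits $-2$, $-1$ and $0$, according to the number of hops needed to match two neighborhoods. Our phases have the same combinatorial origin. Bounding ORC from below by common neighbors goes back to Jost and Liu (2014).

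**High-Dimensional Noise.** Isotropic noise shifts squared distances by nearly a constant (El Karoui, 2010), and points of small norm become hubs (Radovanović et al., 2010). Our thresholds come from the large deviations of these effects. To construct shortcuts we adapt the second moment proof of the mutual covering lemma (El Gamal and van der Meulen, 1981).

## 2 Background and Definitions

### 2.1 Differential and Riemannian Geometry

**Manifolds.** Throughout, $\mathcal M\subset\mathbb R^d\subseteq\mathbb R^D$ is a fixed smooth compact submanifold of positive dimension without boundary. Its geodesic distance $d_{\mathcal M}$ is infinite between components. We write $h(z)$ for the Euclidean distance from $z$ to $\mathcal M$, and $\mathrm{Tub}_\tau=\{h\le\tau\}$.

**Manifold Embedding Parameters.** We use two parameters of Bernstein et al. (2000). The *minimum radius of curvature* $r$ is the reciprocal of the largest acceleration of a unit-speed geodesic. The *minimum branch separation* is
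$$s=\inf\{|p-q|:p,q\in\mathcal M,\ d_{\mathcal M}(p,q)>\pi r\}.$$

> **Proposition 1.** A pair $p,q\in\mathcal M$ with $|p-q|\le1.175r$ is of one of two kinds:
> - *near*: $d_{\mathcal M}(p,q)<2\pi r/5$, and then $d_{\mathcal M}(p,q)\le1.07|p-q|$;
> - *far*: $d_{\mathcal M}(p,q)>8\pi r/5$, and then $|p-q|\ge s$.
>
> Suppose the pair is near, $a-p$ and $b-q$ are normal to $\mathcal M$ at $p$ and $q$, and $|a-p|+|b-q|\le2t$. Then
> $$|a-b|\ge(0.935-1.07\,t/r)\,d_{\mathcal M}(p,q).\tag{1}$$

### 2.2 Nearest Neighbor Graphs and Shortcuts

Each sample $X_i$ has a *label* $P_i\in\mathcal M$, and $G_n$ is a graph on $X_1,\dots,X_n$. We identify vertices with their indices.

> **Definition 2.1.** An edge $(x,y)$ is a *shortcut* if $d_{\mathcal M}(P_x,P_y)>(\pi+1)r$.

**Bounded Noise.** Here $D$, $\epsilon$ and $\tau>0$ are fixed, and $X_1,X_2,\dots$ are independent with a law $\nu$ on $\mathrm{Tub}_\tau$. The label is the nearest point of $\mathcal M$. Samples at distance at most $\epsilon$ are joined. The model of Saidi et al. (2025a) is $\nu=\nu_\sigma$, which has density proportional to $e^{-h^2/2\sigma^2}$ on $\mathrm{Tub}_\tau$.

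**Gaussian Noise.** Here $X_i=P_i+\xi_i$, with $P_i$ uniform on $\mathcal M$ and $\xi_i\sim N(0,\sigma^2I_D)$, all independent. Both $\sigma$ and $D$ may depend on $n$. Noise adds $2\sigma^2D$ to the mean squared distance, so we parametrize the connectivity rule as
$$|X_i-X_j|^2\le\epsilon^2+2\sigma^2D,$$
with $\epsilon$ fixed.

### 2.3 Ollivier-Ricci Curvature

Let $u_A$ be the uniform measure on a vertex set $A$. For an edge $(x,y)$, let $N_x$ and $N_y$ be the neighborhoods of $x$ and $y$ with both endpoints removed. Put $\mu_x=u_{N_x}$, $\mu_y=u_{N_y}$ and
$$\kappa(x,y)=1-W(\mu_x,\mu_y),$$
where $W$ is the 1-Wasserstein distance for the hop metric. If $N_x$ or $N_y$ is empty we set $\kappa=1$.

Vertices of $N_x$ and $N_y$ are at most three hops apart, so $-2\le\kappa\le1$. From now on we compute $W$ with the hop metric truncated at $3$, which does not change $\kappa$. Then $W$ is jointly convex and is at most three times the total variation distance.

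> **Proposition 2.** For nonempty vertex sets, $W(u_A,u_B)\le3|A\triangle B|/|A|$. If moreover $A\subseteq N_x$ and $B\subseteq N_y$, then
> $$\kappa(x,y)+2\ge\frac{\min(|A|,|B|)}{n}\bigl(3-W(u_A,u_B)\bigr).$$

## 3 Method and Theoretical Results

We first recall the method. All proofs are in Appendix A.

> **Algorithm 1** (ORC-ManL; Saidi et al., 2025a). The parameters are $\kappa_0$ and $\lambda$.
> 1. Mark each edge with $\kappa\le\kappa_0$ as a candidate.
> 2. Let $G'$ be the graph without the candidates, weighted by Euclidean length.
> 3. Delete a candidate $(x,y)$ from the input graph if $d_{G'}(x,y)>T\epsilon$, where $T=\frac{\pi(\pi+1)(1-\lambda)}{2\sqrt{24\lambda}}$.

The defaults in that paper are $\kappa_0=-0.2$ and $\lambda=0.01$.

For bounded noise we assume
$$\tau<\epsilon,\qquad 2\tau<s,\qquad \epsilon+2\tau\le1.17r.\tag{B}$$
Labels are then unique: two nearest points to $z$ form a near pair, and (1) applies with $a=b=z$. Define
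$$\Delta=s-\epsilon-\tau,\qquad K=\sup_{n\ge1}\ \max_{\text{shortcuts }(x,y)\text{ of }G_n}\bigl(\kappa(x,y)+2\bigr),$$
where an empty maximum is $0$. Thus $K$ controls every shortcut at every sample size.

> **Theorem 3.1** (Shortcut Edges under Bounded Noise). Assume (B).
>
> (a) Let $\Delta>0$. Let $\nu$ be any law with $\alpha=\inf_{z\in\mathrm{Tub}_\tau}\nu(B(z,\epsilon))>0$, and put $\varphi=\nu\{h\ge\Delta\}$. For all $t>0$,
> $$\mathbb P[K>t]\le\frac{12\varphi}{\alpha t}+\frac{196\varphi}{\alpha^2}.$$
>
> (b) Let $0<\Delta<\tau$ and $\nu=\nu_\sigma$. Almost surely $G_n$ has shortcuts for all large $n$. As $\sigma\to0$,
> $$\sigma^2\log K\longrightarrow-\Delta^2/2\quad\text{in probability.}$$
>
> (c) Let $\Delta<0$ and $\nu=\nu_\sigma$. There is $c>0$ such that, for every $\sigma\le1$, $K\ge c$ almost surely.

If $\Delta\ge\tau$, then $\nu_\sigma$ almost surely produces no shortcuts. The hypotheses of Saidi et al. (2025a) include $\epsilon<r$ and imply $\Delta>0$. Hence (B) holds along their sequence $\tau_i\to0$ from some point on, and part (a) contains their theorem.

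For Gaussian noise we assume that, as $n\to\infty$,
$$2\sigma^2\log n\to\tau^2,\qquad4\sigma^4D\log n\to\omega^2,$$
with $\tau,\omega\ge0$. Now $\tau$ is the largest displacement of a sample in a fixed direction, and $\omega$ measures the fluctuations of $|\xi_i|^2$ caused by high dimension. Let $H(u)=2(1+u)(u-\log(1+u))/u^2$, with $H(0)=1$, and set
$$\Phi_{k,l}(\theta)=(1+\theta\tau^2)\Bigl(\epsilon^2+\frac{k^2}{\theta}\Bigr)+\frac{\theta\omega^2}{4}\bigl(kH(\theta\tau^2)+2l\bigr),\qquad R_{k,l}^2=\inf_{\theta>0}\Phi_{k,l}(\theta),$$
$$R_{\rm typ}^2=\epsilon^2+\frac{\omega^2}{\tau^2}\sqrt{1-e^{-2\tau^4/\omega^2}}.$$
The last formula is extended by continuity to $\tau=0$ or $\omega=0$. The three thresholds are
$$R_2=R_{2,0},\qquad R_1=R_{1,1},\qquad R_0=\max(R_{1,0},R_{\rm typ}).$$

Each radius is a distance between labels. The longest edge spans $R_2$. A typical vertex has neighbors out to $R_1$, and typical neighbors out to $R_{\rm typ}$. An exceptional vertex, or hub, can be adjacent to almost every sample in a region at distance up to $R_{1,0}$.

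> **Proposition 3.** If $(\tau,\omega)\ne(0,0)$, then $R_0\le R_1<R_2$. Moreover $R_0<R_1$ exactly when $\omega>0$.

The counterpart of (B) is
$$0<\tau^2+\omega<\epsilon^2,\qquad\epsilon<s,\qquad R_2\le1.17r.\tag{G}$$
Below, "with high probability" (w.h.p.) means with probability tending to one. The letter $c$ denotes positive constants that depend on the fixed parameters and may change from line to line.

> **Theorem 3.2** (Shortcut Edges under Gaussian Noise). Assume (G). The following hold w.h.p.
>
> (a) If $s>R_2$, there are no shortcuts. If $s<R_2$, there are shortcuts.
>
> (b) If $s>R_1$, every shortcut has $\kappa\le-2+n^{-c}$. If $s<R_1$, some shortcut has $\kappa\ge-2+c$.
>
> (c) If $s>R_0$, every shortcut has $\kappa\le-1+n^{-c}$.

The thresholds for the value $-2$ are thus sharp on every admissible manifold. The next result shows that $\Delta=0$ and $s=R_0$ are the exact limits of any general theorem with conclusion $-1$.

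> **Theorem 3.3** (Optimality). Let $\mathcal M=C\times\{0,s\}\subset\mathbb R^3$, where $C\subset\mathbb R^2$ is a circle of radius $r$. Let $\kappa_{\max}$ be the largest ORC of a shortcut of $G_n$, and let $n\to\infty$.
>
> (a) Assume (B), $\Delta<0$ and $\nu=\nu_\sigma$. There is $c>0$ such that, for each sufficiently small $\sigma$, $\kappa_{\max}\ge-1+c$ w.h.p.
>
> (b) Assume (G). If $R_0<s<R_1$, then $\kappa_{\max}\to-1$ in probability. If $s<R_0$, then $\kappa_{\max}\ge-1+c$ w.h.p. If $s<R_{\rm typ}$, then $\kappa_{\max}\ge-o(1)$ w.h.p.

A pruning rule must also keep the other edges, and our last theorem gives this guarantee.

> **Theorem 3.4** (Exact Recovery).
>
> (a) Assume (B), $\Delta>0$ and $\nu=\nu_\sigma$. Let $-2<\kappa_0<1$, $0<\lambda\le1/20$ and $\epsilon<\frac2\pi(r-\tau)\sqrt{24\lambda}$. As $\sigma\to0$ and $n\to\infty$, at any relative rates, Algorithm 1 w.h.p. deletes all shortcuts and no other edge.
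>
> (b) Assume (G), $s>R_1$ and $R_2\le1.8\epsilon$. Then w.h.p. the shortcuts are exactly the edges with $\kappa\le-2+1/\log n$.

**Remark 1.** For $\lambda\le1/20$, the standing assumptions of Saidi et al. (2025a) imply the geometric hypotheses of part (a). In that range our proof also gives their filtered distance bound (their Theorem 3.3) with its random factor replaced by $1$.

## 4 Examples

The Gaussian thresholds have closed forms at the two ends of the range of dimensions. If $\omega=0$, then $R_{k,l}=\epsilon+k\tau$ and $R_{\rm typ}=\epsilon$. If $\tau=0$, then $R_{k,l}^2=\epsilon^2+k\sqrt{k+2l}\,\omega$ and $R_{\rm typ}^2=\epsilon^2+\sqrt2\,\omega$. With $\Gamma=s^2-\epsilon^2$, we obtain the following phases.

| Behavior | $D\ll\log n$ | $D\gg\log n$ |
|---|---|---|
| No shortcuts | $\tau<(s-\epsilon)/2$ | $\omega<\Gamma/\sqrt8$ |
| Shortcuts exist, and all have ORC $-2+o(1)$ | $(s-\epsilon)/2<\tau<s-\epsilon$ | $\Gamma/\sqrt8<\omega<\Gamma/\sqrt3$ |
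| The limit $-2$ fails, but all have ORC $\le-1+o(1)$ | does not occur | $\Gamma/\sqrt3<\omega<\Gamma/\sqrt2$ |
| The bound $-1$ can fail | $\tau>s-\epsilon$ | $\omega>\Gamma/\sqrt2$ |

Every listed range contains parameters satisfying (G) when $\epsilon<s\le1.5\epsilon$ and $r\ge3\epsilon$. In the last column the noise vectors have length of order $(D/\log n)^{1/4}\to\infty$, so the samples leave every fixed tubular neighborhood.

## 5 Conclusion

We have located the noise levels at which the ORC of shortcut edges leaves $-2$ and at which it can exceed $-1$. These levels coincide in low ambient dimension and separate once $D$ is of order $\log n$. We have also given conditions for exact pruning. Our asymptotic statements keep $\mathcal M$ and $\epsilon$ fixed, so degrees are proportional to $n$. We do not treat sparse graphs or the critical cases of equality.

## References

- M. Bernstein, V. de Silva, J. Langford and J. Tenenbaum (2000). Graph approximations to geodesics on embedded manifolds. Technical report.
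- B. Bhattacharya and S. Mukherjee (2015). Exact and asymptotic results on coarse Ricci curvature of graphs. *Discrete Math.* 338.
- A. El Gamal and E. van der Meulen (1981). A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Trans. Inform. Theory* 27.
- N. El Karoui (2010). On information plus noise kernel random matrices. *Ann. Statist.* 38.
- N. García Trillos and M. Weber (2023). Continuum limits of Ollivier's Ricci curvature on data clouds. arXiv:2307.02378.
- K. Iwasaki, T. Le and H. Hino (2026). Sobolev–Ricci curvature. arXiv:2603.12652.
- J. Jost and S. Liu (2014). Ollivier's Ricci curvature, local clustering and curvature-dimension inequalities on graphs. *Discrete Comput. Geom.* 51.
- M. Kahle, M. Tian and Y. Wang (2018). Local cliques in ER-perturbed random geometric graphs. arXiv:1810.08383.
- B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
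- Y. Lin, L. Lu and S.-T. Yau (2011). Ricci curvature of graphs. *Tohoku Math. J.* 63.
- Y. Ollivier (2009). Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* 256.
- S. Parthasarathy, D. Sivakoff, M. Tian and Y. Wang (2017). A quest to unravel the metric structure behind perturbed networks. arXiv:1703.05475.
- M. Radovanović, A. Nanopoulos and M. Ivanović (2010). Hubs in space. *J. Mach. Learn. Res.* 11.
- T. L. Saidi, A. Hickok and A. J. Blumberg (2025a). Recovering manifold structure using Ollivier-Ricci curvature. *ICLR*. arXiv:2410.01149.
- T. L. Saidi, A. Hickok, B. Rieck and A. J. Blumberg (2025b). EmbedOR: Provable cluster-preserving visualizations with curvature-based stochastic neighbor embeddings. arXiv:2509.03703.
- P. van der Hoorn, G. Lippner, C. Trugenberger and D. Krioukov (2020). Ollivier curvature of random geometric graphs converges to Ricci curvature of their Riemannian manifolds. arXiv:2009.04306.

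## A Appendix: Proofs

We prove the theorems first, then the lemmata, and then the propositions.

In the Gaussian model, let $\eta_i$ be the component of $\xi_i$ in $\mathbb R^d$. Put $w_i=|\xi_i|^2-\sigma^2D$ and $U_i=\xi_i/|\xi_i|$. The *profile* of vertex $i$ is the function on $\mathcal M$ given by
$$f_i(p)=|X_i-p|^2-\sigma^2D=w_i+2\langle\eta_i,P_i-p\rangle+|P_i-p|^2.\tag{2}$$
Call $i$ *$\delta$-typical* if $|\eta_i|\le\delta$ and $|w_i|\le\delta$. For two such vertices, $|\xi_i||\xi_j|$ is within $\delta$ of $\sigma^2D$, so
$$|X_i-X_j|^2-2\sigma^2D=|P_i-P_j|^2-2\sigma^2D\langle U_i,U_j\rangle+O(\delta).\tag{3}$$
By a finite cover and the law of large numbers, w.h.p. all balls of a given radius centered on $\mathcal M$ contain at least $cn$ labels. We use this without further mention.

### A.1 Theorems 3.1–3.4

The first proof rests on the fact that both ends of a shortcut are far from $\mathcal M$, and such points form a small part of any neighborhood.

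**Proof of Theorem 3.1.** Labels of adjacent vertices are at most $\epsilon+2\tau\le1.17r$ apart, so Lemma A.1 applies.

(a) Let $F_n=\{i\le n:h(X_i)\ge\Delta\}$. A shortcut $(x,y)$ satisfies $s\le|P_x-P_y|\le h(X_x)+\epsilon+\tau$. Hence $F_n$ contains the endpoints of all shortcuts.

Given $X_i$, the degree of $i$ in $G_n$ dominates a $\mathrm{Bin}(n-1,\alpha)$ variable. Markov's inequality for $2^{-\deg i}$ gives
$$\mathbb P[\deg i<1+\alpha n/2\mid X_i]\le2^{1+\alpha n/2}(1-\alpha/2)^{n-1}\le4e^{-\alpha n/7}.$$
The probability that this happens for some $n$ and some $i\in F_n$ is at most $4\varphi\sum_nne^{-\alpha n/7}\le196\varphi/\alpha^2$. Outside this event, Lemma A.1(a) gives
$$K\le\frac{12}\alpha\sup_n\frac{|F_n|}n.$$
The averages $|F_n|/n$ form a nonnegative reverse martingale with mean $\varphi$. By Doob's maximal inequality, their supremum exceeds $\alpha t/12$ with probability at most $12\varphi/(\alpha t)$. This proves (a).

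(b), (c) Taking $t=\varphi/\sigma$ in (a) and using Proposition 4 gives the upper bound in (b).

For the lower bounds let $\Delta<\tau$, and take $\zeta>0$ small. Choose $p,q$ with $d_{\mathcal M}(p,q)>\pi r$ and $s\le|p-q|<s+\zeta$. Since $s<\epsilon+2\tau$, this is a far pair. Put $e=(q-p)/|q-p|$ and
$$x_*=p+(\tau-\zeta)e,\qquad y_*=q-(\tau-\zeta)e,\qquad a_*=p+\max(\Delta+4\zeta,0)\,e.$$
The three points are within $\epsilon-2\zeta$ of one another. Indeed,
$$|x_*-y_*|<\epsilon+\Delta-\tau+3\zeta,\qquad|a_*-y_*|<\epsilon-2\zeta,\qquad|a_*-x_*|\le\tau.$$
The balls of radius $\zeta$ about them lie in $\mathrm{Tub}_\tau$.

Almost surely the first two balls contain samples $x$ and $y$, and these are adjacent. Since $|P_x-p|\le2\tau<s$, the pair $(P_x,p)$ is near, and likewise $(P_y,q)$. If $(P_x,P_y)$ were near, we would get $d_{\mathcal M}(p,q)<6\pi r/5$. So $(x,y)$ is a shortcut.

All other samples in the third ball are common neighbors of $x$ and $y$. Proposition 2 with $A=B$ and the strong law give $K\ge3\nu_\sigma(B(a_*,\zeta))$ almost surely. If $\Delta>0$, this is at least $c_\zeta e^{-(\Delta+5\zeta)^2/2\sigma^2}$, and letting $\zeta\to0$ proves (b). If $\Delta<0$, then $a_*=p$ for small $\zeta$, and Proposition 4 proves (c). ∎

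In the Gaussian model every sample may be far from $\mathcal M$. We therefore count the vertices that carry shortcuts directly.

**Proof of Theorem 3.2.** (a) Fix $\ell>R_2$. By Lemma A.2(a) with $(k,l)=(2,0)$ and a union bound, w.h.p. no edge has $|P_i-P_j|\ge\ell$. This excludes shortcuts when $s>R_2$. In every case it shows that Lemma A.1 applies w.h.p.

If $s<R_2$, choose a far pair $p,q$ with $s\le|p-q|<R_2$. Lemma A.5 supplies an edge whose labels are arbitrarily close to $p$ and $q$. That edge is a shortcut.

(b) Suppose $R_1<\ell<s$, and take $\delta$ small. If $i$ is $\delta$-typical and $|P_i-P_j|\ge s$, then $|X_i-P_j|^2\ge\ell^2+\sigma^2D$ by (2). Condition on the labels and on $\xi_i$. Lemma A.2(a) with $(k,l)=(1,1)$ bounds the probability that $i$ and $j$ are adjacent by $n^{-1-c}$.

By Markov's inequality and Lemma A.4(ii), w.h.p. at most $n^{1-c}$ vertices lie on shortcuts. All degrees are at least $cn$ by Lemma A.4(iv). Lemma A.1(a) now gives $\kappa\le-2+n^{-c}$ for every shortcut.

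If instead $s<R_1$, choose a far pair with $s\le|p-q|<R_1$. Lemma A.5 gives a shortcut $(x,y)$ with labels within a small $\delta$ of $p$ and $q$. Let $A$ and $B$ be the sets of vertices labeled within $\delta$ of $p$ and $q$. By Lemma A.4(iv), $|A\setminus N_x|$ and $|B\setminus N_y|$ are $o(n)$. By Lemma A.6, $W(u_A,u_B)\le2+o(1)$. Proposition 2, applied to $A\cap N_x$ and $B\cap N_y$, gives $\kappa(x,y)\ge-2+c$.

(c) Choose $R_{1,0}<\ell<s$ and a fine finite net of $\mathcal M$. By Lemma A.2(a) with $(k,l)=(1,0)$, w.h.p. $f_i(p)>\epsilon^2+c$ for all $i$ and all net points $p$ with $|p-P_i|\ge\ell$. Here $c$ does not depend on the net. The profiles are uniformly Lipschitz by (2) and Lemma A.4(i). Hence $f_i(p)>\epsilon^2+c/2$ for all $p\in\mathcal M$ with $|p-P_i|\ge s$. By Lemma A.4(iii), each vertex lies on at most $n^{1-c}$ shortcuts.

Next choose $R_{\rm typ}^2-\epsilon^2<z<s^2-\epsilon^2$. For small $\delta$, equation (3) shows that a shortcut between $\delta$-typical vertices requires $2\sigma^2D\langle U_i,U_j\rangle\ge z$. By Lemma A.3 and Markov's inequality, w.h.p. there are at most $n^{1-c}$ such shortcuts.

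Given any shortcut $(x,y)$, let $F$ consist of the endpoints of the shortcuts just counted, the atypical vertices, and the vertices joined to $x$ or $y$ by a shortcut. Then $|F|=O(n^{1-c})$. Lemma A.1(b) and the degree bound finish the proof. ∎

For optimality, we find a shortcut whose two neighborhoods are nearly mirror images, and we transport each small arc to its reflection.

**Proof of Theorem 3.3.** A bar denotes the reflection that exchanges the two circles. Fix $p\in\mathcal M$ and let $q=\bar p$.

(b) Suppose $s<R_1$. Let $f$ be the function of Lemma A.5, chosen with $f(q)<\epsilon^2$ if $s<R_{1,0}$. Let $J=\{f<\epsilon^2\}$, an open set containing $p$. On each circle, $f(p')$ is a constant plus $|p-p'|^2$, so the level set $\{f=\epsilon^2\}$ is finite.

Fix $\gamma>0$. Cut $\mathcal M$ into congruent arcs, symmetrically under the reflection, and let $J'$ be the union of the arcs contained in $J$. Take the arcs so short that $\mathrm{vol}(J\setminus J')\le\gamma$ and Lemma A.6 applies to each arc and its reflection. For an arc $A$, write $u_A$ for the uniform measure on the vertices labeled in $A$. Then $W(u_A,u_{\bar A})\le k+o(1)$ with $k=2$, and with $k=1$ if $s<R_{\rm typ}$.

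Lemma A.5 gives a shortcut $(x,y)$ whose profiles are within $O(\delta)$ of $f$ and its reflection. For small $\delta$, Lemma A.4(iii) and the law of large numbers show that $\mu_x$ is within $O(\gamma)$, in total variation, of the average of $u_A$ over arcs $A\subseteq J'$. Likewise $\mu_y$ is within $O(\gamma)$ of the average of the $u_{\bar A}$.

Arcs in $J'\cap\bar J'$ occur in both averages and need not move. Send every other arc to its reflection. Convexity gives, w.h.p.,
$$W(\mu_x,\mu_y)\le k\Bigl(1-\frac{\mathrm{vol}(J\cap\bar J)}{\mathrm{vol}(J)}\Bigr)+O(\gamma).\tag{4}$$
The set $J$ does not depend on $\gamma$. Thus $\kappa_{\max}\ge-1-o(1)$, which together with Theorem 3.2(c) proves the first claim. If $s<R_{\rm typ}$, then $k=1$ gives $\kappa_{\max}\ge-o(1)$. If $s<R_{1,0}$, then $p\in J\cap\bar J$, so (4) gives $\kappa_{\max}\ge-1+c$.

(a) Choose $\max(s-\epsilon,0)<t<\tau$ and put $x_*=p+t(q-p)/s$. Define $f(p')=|x_*-p'|^2$ and $J=\{f<\epsilon^2\}$. Then $p,q\in J$, and $|x_*-\bar x_*|=s-2t<\epsilon$.

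Fix $\gamma$, then short arcs as above, and then a small $\delta$. Labels are uniform by symmetry. For small $\sigma$ and large $n$, w.h.p. all but a fraction $\gamma$ of the vertices labeled in each arc lie within $\delta$ of $\mathcal M$. W.h.p. there are also samples $x,y$ within $\delta$ of $x_*,\bar x_*$. They form a shortcut, and $\mu_x,\mu_y$ have the same approximations as in (b).

For each arc $A$, displace its midpoint by $t$ toward the other circle. W.h.p. some sample lies within $\delta$ of the resulting point. Since $\max(t,s-t)<\epsilon$, this sample is adjacent to all other vertices labeled in $A\cup\bar A$ that lie within $\delta$ of $\mathcal M$. Hence $W(u_A,u_{\bar A})\le2+O(\gamma)$, and (4) holds with $k=2$. Since $p\in J\cap\bar J$, a small $\gamma$ proves the claim. ∎

For exact recovery under bounded noise, we show that very short edges are never candidates and that they provide a detour around every edge that is not a shortcut.

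**Proof of Theorem 3.4.** (a) *Shortcuts are deleted.* By Theorem 3.1(a) and Proposition 4, w.h.p. every shortcut is a candidate. Every edge of $G'$ then has near labels. For a shortcut $(x,y)$, summing (1) with $t=\tau$ along any path in $G'$ gives
$$d_{G'}(x,y)\ge(0.935-1.07\tau/r)\frac{8\pi r}5>(\pi+1)(r-\tau)>T\epsilon.$$
The middle inequality holds for $\tau<0.45r$, and (B) gives $\tau<0.39r$. The last inequality follows from the hypothesis on $\epsilon$.

*Very short edges are not candidates.* Let $z\in\mathrm{Tub}_\tau$ have nearest point $q\in\mathcal M$. Suppose $p\in\mathcal M$, $|z-p|=\epsilon$, and $z-p$ is normal at $p$. Then $|p-q|\le\epsilon+\tau<s$, so $(p,q)$ is near. Equation (1) with $a=b=z$ and $t=0.585r$ forces $p=q$, contradicting $\tau<\epsilon$. The sphere $\partial B(z,\epsilon)$ is therefore transverse to $\mathcal M$ and meets it in a null set.

Let $S(z,\ell)$ be the closed shell about $z$ with radii $\epsilon\pm\ell$. We claim that
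$$\sup_{z\in\mathrm{Tub}_\tau}\nu_\sigma(S(z,\ell))\to0\quad\text{as }(\ell,\sigma)\to(0,0).$$
Otherwise, pass to a convergent sequence of centers. By Proposition 4 and the portmanteau theorem, the limiting sphere would meet $\mathcal M$ in positive volume.

By the Vapnik–Chervonenkis theorem, the empirical masses of all balls converge uniformly in probability, at a rate independent of the law. So w.h.p. all degrees are at least $cn$, and the shells contain an arbitrarily small fraction of the samples when $\ell$ is small. For an edge of length at most $\ell$, the set $N_x\triangle N_y$ lies in $S(X_x,\ell)$. By Proposition 2, there is a fixed $\ell\in(0,\epsilon)$ such that w.h.p. all edges of length at most $\ell$ have $\kappa>\kappa_0$.

*Samples fill the segments toward $\mathcal M$.* Fix a small $\zeta>0$ and a finite $\zeta$-net $Z$ of $\mathrm{Tub}_\tau$. For $z\in Z$ with $h(z)+2\zeta\le\tau$, comparing densities gives
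$$\frac{\nu_\sigma\{h\ge h(z)+2\zeta\}}{\nu_\sigma(B(z,\zeta))}\le C_\zeta e^{-3\zeta^2/2\sigma^2}\to0.$$
So w.h.p., for each such $z$, the sample sequence visits $B(z,\zeta)$ before it visits $\{h\ge h(z)+2\zeta\}$. Also, w.h.p. every point of $\mathcal M$ is within $\zeta$ of a vertex.

It follows that every point of every segment $[X_i,P_i]$, $i\le n$, is within $5\zeta$ of a vertex. This is clear if $h(X_i)<3\zeta$. Otherwise the point is within $3\zeta$ of a point of the segment with $h\le h(X_i)-3\zeta$. It is then within $4\zeta$ of a net point $z$ with $h(z)\le h(X_i)-2\zeta$, and $B(z,\zeta)$ was visited before time $i$.

*Other edges are kept.* Suppose the edge $(x,y)$ is not a shortcut. Go straight from $X_x$ to $P_x$, along a minimizing geodesic to $P_y$, and straight to $X_y$. This curve has length at most $2\tau+1.07(\epsilon+2\tau)\le5.21\epsilon$.

Cut it into $N=\lceil11\epsilon/\ell\rceil$ equal pieces, and replace each interior division point by a vertex within $5\zeta$. For small $\zeta$, consecutive vertices are within $\ell$, so we obtain a walk in $G'$. Its length is at most $5.21\epsilon+10\zeta N\le5.6\epsilon$. Since $T>5.6$ for $\lambda\le1/20$, the edge is kept.

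(b) By Theorem 3.2(b), it suffices to show that w.h.p. every edge $(x,y)$ that is not a shortcut has $\kappa\ge-2+c$. By the proof of Theorem 3.2(a) and Proposition 1, such an edge has $d_{\mathcal M}(P_x,P_y)\le1.07\cdot1.81\epsilon<1.94\epsilon$.

Fix a small $\delta$. Let $A$ and $B$ be the vertices labeled within $\delta$ of $P_x$ and $P_y$. Choose a $\delta$-typical vertex $z$ labeled within $\delta$ of the geodesic midpoint. On the labels of $A\cup B$ we have $f_z\le(0.97\epsilon)^2+O(\delta)$. By Lemma A.4, $z$ is adjacent to all but $o(n)$ vertices of $A\cup B$, and $|A\setminus N_x|+|B\setminus N_y|=o(n)$. These estimates are uniform over edges. Thus $W(u_A,u_B)\le2+o(1)$, and Proposition 2 applied to $A\cap N_x$ and $B\cap N_y$ gives the claim. ∎

### A.2 Lemmata

The first lemma is deterministic and supplies all of our upper bounds on curvature.

> **Lemma A.1.** Suppose adjacent vertices have labels at most $1.175r$ apart. Let $(x,y)$ be a shortcut with $N_x,N_y$ nonempty, let $F$ be a vertex set, and put $m=\mu_x(F)+\mu_y(F)$.
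>
> (a) If $F$ contains both endpoints of every shortcut, then $\kappa(x,y)\le-2+3m$.
>
> (b) If $F$ contains an endpoint of every shortcut, and every vertex joined to $x$ or $y$ by a shortcut, then $\kappa(x,y)\le-1+2m$.

*Proof.* By Proposition 1, shortcuts have far labels and all other edges have near labels. By the triangle inequality, every walk from $x$ to $y$ with at most four edges uses a shortcut.

Let $a\in N_x\setminus F$ and $b\in N_y\setminus F$. In case (a), if $a$ and $b$ were within two hops, there would be such a walk with every edge incident to $a$ or $b$. None of these edges is a shortcut, so $a$ and $b$ are three hops apart. In case (b), neither $(x,a)$ nor $(b,y)$ is a shortcut, and neither is $(a,b)$ if it is an edge. So $a$ and $b$ are at least two hops apart. Every coupling gives mass at least $1-m$ to such pairs. ∎

The remaining lemmata concern the Gaussian model under (G). The next two identify the radii.

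> **Lemma A.2.** Let $(k,l)\in\{(2,0),(1,1),(1,0)\}$, $v\in\mathbb R^D$ and $Z\sim N(0,k\sigma^2I_D)$. Put $S=|v+Z|^2-(k+l)\sigma^2D$. Let $\ell$ be fixed and $n$ large.
>
> (a) If $\ell>R_{k,l}$, then $\mathbb P[S\le\epsilon^2+c]\le n^{-k-c}$ whenever $|v|^2\ge\ell^2+l\sigma^2D$.
>
> (b) If $\epsilon<\ell<R_{k,l}$, then $\mathbb P[S\le\epsilon^2]\ge n^{-k+c}$ whenever $|v|^2\le\ell^2+l\sigma^2D$.
>
> (c) In (b), suppose $|v|^2=\ell^2+l\sigma^2D$. There are $\theta>0$, $b<\epsilon^2$ and $I<k$ with the following property. Under the tilted law $Q$ with likelihood ratio $\Lambda\propto n^{-\theta S/k}$, we have $S\to b$ and $\log\Lambda/\log n\to I$ in $L^2$. Under $Q$,
> $$v+Z\sim N\Bigl(\frac v{1+u},\frac{k\sigma^2}{1+u}I_D\Bigr),\qquad u=2\theta\sigma^2\log n.$$

*Proof.* The variable $S$ is stochastically increasing in $|v|$, so we may assume $|v|^2=\ell^2+l\sigma^2D$ throughout. Put $t=\theta\log n/k$, so that $u=2tk\sigma^2$. Completing the square gives the displayed law, and
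$$\mathbb Ee^{-t|v+Z|^2}=(1+u)^{-D/2}e^{-t|v|^2/(1+u)}.$$
Therefore
$$\log\mathbb Ee^{-tS}=\frac t{1+u}\Bigl[\sigma^2Du\Bigl(\frac{kH(u)}2+l\Bigr)-\ell^2\Bigr].$$
We have $u\to\theta\tau^2$ and $\sigma^2Du\to\theta\omega^2/2$. So for each real $b$, the concave functions $\Psi_{n,b}(\theta)=-\log\mathbb Ee^{-t(S-b)}/\log n$ converge on $[0,\infty)$ to
$$\Psi_b(\theta)=\frac\theta k\left[\frac{\ell^2-\theta\omega^2(kH(\theta\tau^2)+2l)/4}{1+\theta\tau^2}-b\right].$$
For $\theta>0$, the difference $\Psi_{\epsilon^2}(\theta)-k$ has the sign of $\ell^2-\Phi_{k,l}(\theta)$.

For (a), choose $\theta$ with $\Psi_{\epsilon^2}(\theta)>k$. This inequality persists for some $b>\epsilon^2$, and Markov's inequality gives $\mathbb P[S\le b]\le n^{-\Psi_{n,b}(\theta)}$.

For (c), we have $\Psi_{\epsilon^2}<k$ everywhere. Since $(\tau,\omega)\ne(0,0)$, we have $\Psi_b(\theta)\to-\infty$ as $\theta\to\infty$, uniformly for $b\ge\epsilon^2/2$. Hence $I=\max\Psi_b<k$ for some $b$ slightly below $\epsilon^2$. Since $\Psi_b'(0)=(\ell^2-b)/k>0$, the maximum is attained at some $\theta>0$.

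Derivatives of concave functions converge wherever the limit is differentiable. Thus $\mathbb E_QS-b=k\Psi_{n,b}'(\theta)\to0$. Also
$$\mathrm{Var}_QS\le4k\sigma^2|v|^2+2k^2\sigma^4D\to0.$$
Since $\log\Lambda=-t(S-b)+\Psi_{n,b}(\theta)\log n$, this proves (c). Finally, $\mathbb P[S\le\epsilon^2]=\mathbb E_Q[\Lambda^{-1};S\le\epsilon^2]\ge n^{-I-o(1)}$, which proves (b). ∎

> **Lemma A.3.** Let $z_0=R_{\rm typ}^2-\epsilon^2$. For large $n$, $\mathbb P[2\sigma^2D\langle U_1,U_2\rangle\ge z]$ is at most $n^{-1-c}$ if $z>z_0$, and at least $n^{-1+c}$ if $0<z<z_0$.

*Proof.* Put $t=z/(2\sigma^2D)$. The inner product has density $c_D(1-x^2)^{(D-3)/2}$ with $c_D\asymp\sqrt D$. This gives the standard cap estimates
$$c\bigl(1-(t+D^{-1/2})^2\bigr)_+^{D/2}\le\mathbb P[\langle U_1,U_2\rangle\ge t]\le(1-t^2)_+^{(D-1)/2}.$$
If $\omega=0$, then $z_0=0$ and $Dt^2/\log n\to\infty$, which suffices.

If $\omega>0$, then $Dt^2/\log n\to z^2/\omega^2$, $t\to z\tau^2/\omega^2$ and $D^{-1/2}=o(t)$. The logarithm of the probability, divided by $-\log n$, therefore tends to
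$$-\frac{\omega^2}{2\tau^4}\log\bigl(1-z^2\tau^4/\omega^4\bigr)_+.$$
This is read as $z^2/(2\omega^2)$ when $\tau=0$. It is strictly increasing in $z$ while finite, and it equals $1$ at $z_0$. ∎

Next we show that profiles determine neighborhoods up to few exceptions.

> **Lemma A.4.** For every $\delta>0$, the following hold w.h.p.
>
> (i) For all $i$, $|\eta_i|\le\tau+\delta$ and $w_i\le\tau^2+\omega+\delta$.
>
> (ii) All but $n^{1-c}$ vertices are $\delta$-typical.
>
> (iii) For every $i$, all but $n^{1-c}$ indices $j$ satisfy $\bigl||X_i-X_j|^2-2\sigma^2D-f_i(P_j)\bigr|\le\delta$.
>
> (iv) For a constant $\rho>0$ independent of $\delta$, every $i$ is adjacent to all but $n^{1-c}$ of the vertices labeled within $\rho$ of $P_i$. In particular, all degrees are at least $cn$.

*Proof.* Lemma 1 of Laurent and Massart (2000) states that each of the events
$$w_i\ge2\sigma^2\sqrt{Dx}+2\sigma^2x,\qquad w_i\le-2\sigma^2\sqrt{Dx}$$
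has probability at most $e^{-x}$. The same holds for $|\eta_i|^2-\sigma^2d$, with $d$ in place of $D$. Taking $x=\log n+\sqrt{\log n}$ gives (i). Taking $x=2c\log n$ with $c$ small and applying Markov's inequality gives (ii).

The difference in (iii) equals $w_j-2\langle X_i-P_j,\xi_j\rangle$. Condition on a value of $(P_i,\xi_i)$ that satisfies the bounds in (i), and let $j\ne i$. Given $P_j$, the inner product is a centered Gaussian with variance at most $\sigma^2(\sigma^2D+O(1))=O(1/\log n)$. So the indices $j\neq i$ fail independently, each with probability at most $n^{-2c}$. A Chernoff bound and a union bound over $i$ prove (iii).

For (iv), use $\tau^2+\omega<\epsilon^2$. By (2) and (i), there are small $\rho,\delta'>0$ such that w.h.p. $f_i\le\epsilon^2-\delta'$ within $\rho$ of $P_i$, for all $i$. Now apply (iii) with $\delta'$. ∎

The last two lemmata construct the edges and transport plans used in the converse statements.

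> **Lemma A.5.** Let $p,q\in\mathcal M$ with $\epsilon<\ell=|p-q|<R_2$. There are $\beta\in[0,1)$ and $w_*\in\mathbb R$ such that, for every $\delta>0$, w.h.p. some edge $(x,y)$ has
> $$(P_x,\eta_x,w_x)\text{ within }\delta\text{ of }(p,\beta(q-p),w_*),\qquad(P_y,\eta_y,w_y)\text{ within }\delta\text{ of }(q,\beta(p-q),w_*),$$
> in each of the three entries. The function $f(p')=w_*+2\beta\langle q-p,p-p'\rangle+|p-p'|^2$ satisfies $f(p)<\epsilon^2$. If $\ell<R_{1,0}$, we can also arrange that $f(q)<\epsilon^2$.

*Proof.* Put $v=p-q$ and condition on the labels. Let $A$ and $B$ be the vertices labeled within a small $\delta'\le\delta$ of $p$ and $q$. These sets are disjoint and have size of order $n$.

*General case.* Tilt the law of two independent noise vectors $(\xi,\xi')$ by the ratio $\Lambda$ of Lemma A.2(c), with $(k,l)=(2,0)$ and $Z=\xi-\xi'$. The sum $\xi+\xi'$ keeps its law and stays independent of $Z$. The two marginals under $Q$ are therefore
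$$N\bigl(\mp\beta_nv,(1-\beta_n)\sigma^2I_D\bigr),\qquad\beta_n=\frac u{2(1+u)}.\tag{5}$$
Both $\beta_n$ and $\beta_n\sigma^2D$ converge. So under $Q$ the two pairs $(\eta,w)$ converge in probability to $(\mp\beta v,w_*)$, where $\beta=\lim\beta_n$ and $w_*=\beta^2\ell^2-\lim\beta_n\sigma^2D$.

Let $\Lambda_1,\Lambda_2$ be the likelihood ratios of the marginals. By symmetry, their logarithms have equal means under $Q$. By superadditivity of relative entropy with respect to a product measure, these means sum to at most $\mathbb E_Q\log\Lambda=(I+o(1))\log n$, where $I<2$. By (5), each logarithm has variance at most
$$\beta_n^2\ell^2/\sigma^2+\beta_n^2D/2=O(\log n).$$

Let $E$ be the event that both pairs $(\eta,w)$ are within $\delta$ of their limits and
$$S\le\epsilon^2-c,\qquad\Lambda\le n^{2-c},\qquad\Lambda_1\le n^{1-c},\qquad\Lambda_2\le n^{1-c}.$$
For small $c$ we have $Q(E)\to1$. Under the original law, consider
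$$\Sigma=\sum_{i\in A,\ j\in B}(\Lambda\mathbf 1_E)(\xi_i,\xi_j).$$
Its mean is $|A||B|Q(E)$, which has order $n^2$. Each term has second moment at most $n^{2-c}$. Since
$$\mathbb E[\Lambda\mathbf 1_E\mid\xi]\le\Lambda_1\mathbf 1\{\Lambda_1\le n^{1-c}\},$$
and likewise for $\xi'$, two terms that share one index have covariance at most $n^{1-c}$. All other pairs of terms are independent. Hence $\mathrm{Var}\,\Sigma\le3n^{4-c}$, and w.h.p. $E$ occurs for some $(x,y)\in A\times B$.

Replacing $v$ by $P_x-P_y$ changes $S$ by $O(\delta')$, because $\eta_x$ and $\eta_y$ are bounded. So $(x,y)$ is an edge if $\delta'$ is small.

*The case $\ell<R_{1,0}$.* Tilt a single noise vector instead, with $(k,l)=(1,0)$. Its law has the form (5) with $\beta_n=u/(1+u)$, and we define $\beta$ and $w_*$ as before. Put $g=w_*-\beta^2\ell^2\le0$. The limit of $S$ under $Q$ is
$$f(q)=(1-\beta)^2\ell^2+g<\epsilon^2.$$
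Under the original law, $(\eta,w)$ is within $\delta$ of $(-\beta v,w_*)$ with probability at least $n^{-I-o(1)}$, where now $I<1$. So w.h.p. a suitable $x\in A$ exists, and by symmetry so does a suitable $y\in B$. Since $\delta$ is arbitrary, Lemma A.4(i) gives $\beta\ell\le\tau$.

Select $x$ and $y$ using only the variables $(P_i,\eta_i,w_i)$. The components of $\xi_x,\xi_y$ orthogonal to $\mathbb R^d$ then have independent uniform directions. Their inner product $Y$ is zero if $D=d$. Otherwise it has second moment at most
$$(\sigma^2D+O(\delta))^2/(D-d)=O(\sigma^4D+\delta^2).$$
Expanding the square,
$$|X_x-X_y|^2-2\sigma^2D=(1-2\beta)^2\ell^2+2g-2Y+O(\delta).$$
Since $|1-2\beta|\le\max(\beta,1-\beta)$ and $g\le0$, the first two terms sum to at most $\max(\tau^2,f(q))<\epsilon^2$. So $(x,y)$ is an edge with probability $1-O(\delta^2)-o(1)$. The conclusion for a smaller $\delta$ implies the conclusion for a larger one, so it holds w.h.p. for every $\delta$.

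In both cases, Lemma A.4(i) gives $f(p)=w_*\le\tau^2+\omega<\epsilon^2$. ∎

> **Lemma A.6.** Let $\epsilon<\ell<R_1$. There is $\delta>0$ with the following property. Let $p,q\in\mathcal M$ with $|p-q|=\ell$, and fix subsets of $\mathcal M$ of positive volume within $\delta$ of $p$ and of $q$. Let $A$ and $B$ be the vertices labeled in these subsets. Then w.h.p. $W(u_A,u_B)\le2+o(1)$. If $\ell<R_{\rm typ}$, then w.h.p. $W(u_A,u_B)\le1+o(1)$.

*Proof.* Condition on the labels, and choose $\ell<\ell'<R_1$. If $\delta$ is small, $a\in A$ is $\delta$-typical and $j\in B$, then $|X_a-P_j|^2\le\ell'^2+\sigma^2D$. Given $\xi_a$, the edges $(a,j)$ are independent, and each has probability at least $n^{-1+c}$ by Lemma A.2(b). So w.h.p. every typical $a\in A$ has a neighbor in $B$. If $2\delta\le\rho$, that neighbor is adjacent to all but $o(n)$ vertices of $B$, by Lemma A.4(iv). The product coupling thus has cost at most $2+o(1)$.

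If $\ell<R_{\rm typ}$, choose $\ell^2-\epsilon^2<z<z_0$. Form an auxiliary bipartite graph by joining $i\in A$ to $j\in B$ when $2\sigma^2D\langle U_i,U_j\rangle\ge z$. By rotational invariance and Lemma A.3, each degree is binomial with mean at least $n^c$. By a Chernoff bound, w.h.p. the degrees on each side agree up to a factor $1+o(1)$.

A uniformly chosen auxiliary edge therefore has marginals within $o(1)$ of $u_A$ and $u_B$ in total variation. With probability $1-o(1)$ both its ends are $\delta$-typical, and then (3) shows that it is an edge of $G_n$. Hence $W(u_A,u_B)\le1+o(1)$. ∎

### A.3 Propositions

**Proof of Proposition 1.** We use the classical chord estimate; compare Lemma 3 of Bernstein et al. (2000). Suppose $L=d_{\mathcal M}(p,q)\le2\pi r$, and let $\gamma:[-L/2,L/2]\to\mathcal M$ be a unit-speed minimizing geodesic from $p$ to $q$. The angle between $\gamma'(t)$ and $\gamma'(0)$ is at most $|t|/r\le\pi$. Hence
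$$|p-q|\ge\int_{-L/2}^{L/2}\cos(t/r)\,dt=2r\sin(L/2r).$$
Since $2\sin(\pi/5)>1.175$, this excludes $2\pi r/5\le L\le8\pi r/5$. For a near pair, concavity of the sine gives $|p-q|\ge0.935L$, and so $L\le1.07|p-q|$. For a far pair, $|p-q|\ge s$ by the definition of $s$.

By Taylor's theorem, the normal component of $q-p$ at either endpoint has length at most $L^2/2r$. Thus
$$|a-b|\,|p-q|\ge\langle b-a,q-p\rangle\ge|p-q|^2-tL^2/r.$$
Dividing by $|p-q|$ gives (1). The case $p=q$ is trivial. ∎

**Proof of Proposition 2.** The total variation distance between $u_A$ and $u_B$ is $1-|A\cap B|/\max(|A|,|B|)$, which is at most $|A\triangle B|/|A|$.

For the second claim, put $m=\min(|A|,|B|)/n$. Then $\mu_x\ge mu_A$ and $\mu_y\ge mu_B$. Couple these parts optimally and the rest arbitrarily. This gives $W(\mu_x,\mu_y)\le mW(u_A,u_B)+3(1-m)$. ∎

**Proof of Proposition 3.** The formula $H(u)=2\int_0^1\frac{t(1+u)}{1+ut}\,dt$ shows that $H$ is increasing and at least $1$. Each $\Phi_{k,l}$ tends to infinity at $0$ and at $\infty$, so its infimum is attained.

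A termwise comparison gives $\Phi_{1,1}(\theta/2)<\Phi_{2,0}(\theta)$, so $R_1<R_2$. Next, $\Phi_{1,1}-\Phi_{1,0}=\theta\omega^2/2$, so $R_{1,0}\le R_1$, with equality exactly when $\omega=0$. Finally, $1-e^{-x}\le x$ gives $R_{\rm typ}^2\le\epsilon^2+\sqrt2\,\omega$, whereas
$$R_1^2\ge\epsilon^2+\inf_{\theta>0}\bigl(1/\theta+3\theta\omega^2/4\bigr)=\epsilon^2+\sqrt3\,\omega.\qquad∎$$

> **Proposition 4.** Assume (B). As $\sigma\to0$, $\nu_\sigma$ converges weakly to the uniform law on $\mathcal M$, and $\nu_\sigma\{h\ge t\}\le e^{-(t^2-o(1))/2\sigma^2}$ for each $t>0$. For each $\zeta>0$,
> $$\inf_{\sigma\le1}\ \inf_{p\in\mathcal M}\nu_\sigma(B(p,\zeta))>0.$$
> In particular, $\alpha$ is bounded below uniformly for $\sigma\le1$.

*Proof.* For $\sigma\le\tau$, the normalizing constant lies between $c\sigma^D$ and the volume of $\mathrm{Tub}_\tau$. This gives the tail bound. In normal coordinates on a thin tube, Lebesgue measure is $1+O(h)$ times the product of the volume on $\mathcal M$ and Lebesgue measure on the normal spaces. Together with the tail bound, this gives weak convergence.

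For the bound on balls, a finite cover of $\mathcal M$ reduces the claim to finitely many balls. Weak convergence handles small $\sigma$, and for the remaining $\sigma\le1$ the density is bounded below. Finally, for $z\in\mathrm{Tub}_\tau$, the ball $B(z,\epsilon)$ contains a ball of radius $\epsilon-\tau$ centered on $\mathcal M$. ∎
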